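# The Worst-Case Interval between Vector Splitting and Optimized Dimension Reduction in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment-based distributionally robust optimization (DRO) problem with $m$ random parameters and $n$ decision variables can be enclosed between two smaller problems. Splitting the random vector into $P$ equal pieces gives an upper bound, and confining it to a subspace of dimension $r<m$ gives a lower bound. We ask how large the ratio of the two bounds can be when the subspace is chosen optimally. We assume a compact convex decision set, a piecewise linear convex loss whose pieces are nonnegative at the nominal mean, and a mean constraint that is implied by the second-moment constraint.

Over polyhedral supports, the worst-case ratio is finite exactly when $r>n$. When $(n+1)/r\to0$, it equals $(1+o(1))(\sqrt P+\sqrt{m/r})$, so the two worst-case relative gaps add without a product term. With unrestricted support, the ratio is finite exactly when $\binom{r+2}{2}>n+1$. If moreover $n\ge m-1$ and $r/\sqrt n\to\infty$, it equals $(1+o(1))\max\{\sqrt P,m/r\}$.

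*Key words:* distributionally robust optimization, moment information, vector splitting, principal component analysis, spectral sparsification

## 1. Introduction

Decision makers often know the support and the first two moments of a random vector much better than its distribution. DRO uses this information by hedging against every compatible distribution. For piecewise linear losses, the resulting model is a semidefinite program (SDP) (Delage and Ye 2010). Its matrix constraints grow with the dimension $m$ of the uncertainty, which has motivated smaller approximations.

Cheng et al. (2018) obtained a lower bound by principal component analysis (PCA). Cheramin et al. (2022) generalized it and introduced an upper bound that splits the random vector into $P$ pieces. Under a sign condition, they proved that splitting has relative gap at most $\sqrt P-1$, and that this is attained. Their gap bound for PCA is additive and depends on the computed solution. Jiang et al. (2023) optimized the subspace and showed that the lower bound becomes exact once its dimension reaches the number of affine pieces of the loss. He and Mak (2023) and Zhu et al. (2026) studied loss-dependent subspaces in other models.

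For problems too large to solve, Cheramin et al. (2022) report the interval between the two bounds. This raises a question that, to our knowledge, has not been studied: *how wide can this interval be, even with the best subspace?* If the worst relative gaps of the two bounds are $e_{\mathrm U}$ and $e_{\mathrm L}$, the immediate estimate of their ratio is $(1+e_{\mathrm U})(1+e_{\mathrm L})$. However, $e_{\mathrm L}$ itself appears to be unknown. For a fixed decision, a norm as the loss and unrestricted support, a ratio of order $\sqrt{m/r}$ is essentially contained in work on 2-summing norms (Tomczak-Jaegermann 1979, Szarek 1991). In DRO, one subspace must serve all decisions at once, and this changes the answer.

Our main tool is the barrier method of Batson et al. (2012), which de Carli Silva et al. (2015) extended to matrices of any rank. Lau et al. (2024) gave sparsifiers that preserve linear equations. Friedland (2026, Theorem 3.1) controls the excess of the support size over the rank of the equations, and Neumayer et al. (2026) give a related compression lemma. We claim no novelty for this additive way of counting, but our question also requires the leading constant. Without equations, that constant is familiar from the barrier method and from Marcus et al. (2015). We show that it survives a sublinear number of exact equations. For unrestricted support, we also use the extreme-point argument of Barvinok (1995) and Pataki (1998), in the version with an eigenvalue cap due to Tantipongpipat et al. (2019).

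Under Assumption 1 below, our contributions are as follows.

1. For polyhedral supports and $r>n$, we prove that the ratio of the two bounds is at most $\sqrt{P+m/(r-n)}+\sqrt{m/(r-n)}$. This is within a factor of three of the worst case, and no finite bound exists for $r\le n$.
2. When $(n+1)/r\to0$, we show that the worst-case ratio is asymptotic to $\sqrt P+\sqrt{m/r}$. Taking $P=1$ identifies $e_{\mathrm L}$, and the general formula becomes $1+e_{\mathrm U}+e_{\mathrm L}$.
3. For unrestricted support, we find the exact dimension, about $\sqrt{2n}$, at which the ratio becomes finite. We determine its order from twice that dimension on, and its asymptotic value when $n\ge m-1$ and $r/\sqrt n\to\infty$.

Section 2 defines the interval. Section 3 (resp. Section 4) treats polyhedral (resp. unrestricted) support, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $A\bullet B=\operatorname{tr}(A^\top B)$, and $[K]=\{1,\dots,K\}$. The number of nonzero entries of $w$ is $\|w\|_0$. The all-ones vector is $\mathbf 1$, the indicator vector of a set $E$ is $\mathbf 1_E$, and $e_k$ is a coordinate vector. PSD means positive semidefinite.

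## 2. Moment-based Ambiguity Set

### 2.1. Upper and Lower Bounds

Consider the ambiguity set of Delage and Ye (2010), with mean parameter $\gamma_1$ and second-moment parameter $\gamma_2$. After centering, whitening and dividing by $\sqrt{\gamma_2}$, it becomes

$$
\mathcal D=\left\{\mathbb P:\ \mathbb P(\xi\in\mathcal S)=1,\quad \|\mathbb E\xi\|^2\le\gamma,\quad \mathbb E[\xi\xi^\top]\preceq I_m\right\},\qquad \gamma=\gamma_1/\gamma_2 .
$$

The DRO value is $Z=\min_{x\in\mathcal X}\sup_{\mathbb P\in\mathcal D}\mathbb E f(x,\xi)$.

**Assumption 1.**

(a) The set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, and $\mathcal S$ is a polyhedron with $0$ in its interior.

(b) The loss is $f(x,\xi)=\max_{k\in[K]}\{y_k^0(x)+y_k(x)^\top\xi\}$, with coefficients affine in $x$ and $y_k^0\ge0$ on $\mathcal X$.

(c) We have $\gamma\ge1$.

The number $K$ is arbitrary, and $n=0$ means that the decision is fixed. Some sign condition is necessary, since adding a constant to $f$ changes ratios. Remarks 1 and 2 relax (c) and the sign condition.

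Throughout, $m\ge3$, $1\le r<m$, and $P$ divides $m$. Split $\xi$ into $P$ pieces of equal size. Let $\mathcal D_P$ be defined like $\mathcal D$, but with the second-moment constraint imposed only on the $P$ diagonal blocks. Let $UB$ be the corresponding DRO value.

For a subspace $V$, let $\mathcal D_V=\{\mathbb P\in\mathcal D:\mathbb P(\xi\in V)=1\}$, with DRO value $LB(V)$. Then

$$
LB^*:=\sup_{\dim V\le r}LB(V)\ \le\ Z\ \le\ UB .
$$

The PCA bound takes $V$ to be the span of the first $r$ coordinates. It has no multiplicative guarantee, as $f=|\xi_m|$ shows. The optimized bound $LB^*$ is that of Jiang et al. (2023).

We define the *width* $W=W(m,r,n,P)$ as the least number such that $UB\le W\cdot LB^*$ for all instances satisfying Assumption 1, with $W=\infty$ if there is none. We define $W_0$ in the same way for instances with $\mathcal S=\mathbb R^m$.

### 2.2. Scenario Reformulation

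A *scenario list* consists of probabilities $p_k$ and points $\xi_k\in\mathcal S$, one for each $k\in[K]$. Its *payoff* is the affine function

$$
\psi(x)=\sum_k p_k\left(y_k^0(x)+y_k(x)^\top\xi_k\right).
$$

A list belongs to an ambiguity set if the distribution with mass $p_k$ at $\xi_k$ does.

**Lemma 1.** *For each of $\mathcal D$, $\mathcal D_P$ and $\mathcal D_V$, the DRO value is the supremum of $\min_{\mathcal X}\psi$ over the lists in that set. For a list in $\mathcal D_P$, the matrix $M=\sum_kp_k\xi_k\xi_k^\top$ satisfies*

$$
\|M\|\le P,\qquad \operatorname{tr}M\le m. \tag{1}
$$

*Proof.* Take an admissible $\xi$ and any jointly distributed label $\kappa\in[K]$. Set $p_k=\mathbb P(\kappa=k)$ and $\xi_k=\mathbb E[\xi\mid\kappa=k]$, with $\xi_k=0$ if $p_k=0$. By Jensen's inequality, this list is admissible. Its payoff is $\mathbb E[y_\kappa^0(x)+y_\kappa(x)^\top\xi]$.

Mixing labeled distributions shows that the set of payoffs is convex. Letting $\kappa$ be a maximizing piece shows that their pointwise supremum is $\sup_{\mathbb P}\mathbb Ef(x,\xi)$. Since $\mathcal X$ is compact and convex, the minimax theorem gives the first claim.

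The trace bound is immediate. For a vector $v$ with pieces $v_1,\dots,v_P$, the triangle inequality in $L_2$ gives $v^\top Mv\le(\sum_i\|v_i\|)^2\le P\|v\|^2$. □

Thus splitting can enlarge the norm of the second moment but leaves the bound on its trace unchanged. We show next that the extra cost of reducing the dimension depends only on the trace.

## 3. Polyhedral Support

We start from a nearly worst-case list for the splitting problem and reweight it so that at most $r$ scenarios remain. Their span is the subspace $V$.

### 3.1. Scenario Reweighting

Let $A_1,\dots,A_K$ be nonzero PSD matrices and write $A(w)=\sum_kw_kA_k$. Let $G$ be any $(n+1)\times K$ matrix. Suppose that $p\in\mathbb R^K_+$ satisfies $\|A(p)\|\le\alpha$ and $\operatorname{tr}A(p)\le T$, where $\alpha,T>0$.

**Proposition 1.** *For every integer $J\ge1$, there is $w\ge0$ with*

$$
Gw=Gp,\qquad \|w\|_0\le n+J,\qquad \|A(w)\|^{1/2}\le\sqrt{\alpha+T/J}+\sqrt{T/J}.
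$$

*Proof.* We descend through the faces of $\mathcal W=\{w\ge0:Gw=Gp\}$, in the spirit of greedy column removal (Avron and Boutsidis 2013). Put

$$
c=\frac{J}{1+\sqrt{1+\alpha J/T}}\le\frac J2,\qquad \kappa_d=\frac{c}{d(d-c)}\quad(d\ge J).
$$

Let $\Phi(X)=\operatorname{tr}[X(I-X)^{-1}]$ for $X\prec I$, and $\Phi(X)=\infty$ otherwise. This function is convex, with gradient $(I-X)^{-2}$.

For $w\in\mathcal W$, let $F(w)$ be the face of points whose support lies in that of $w$. Its dimension $d(w)$ is at least $\|w\|_0-n-1$.

*Claim.* If $\Phi(A(w)/\lambda)\le c$ and $d=d(w)\ge J$, then some $w'\in F(w)$ has $d(w')<d$ and $\Phi(A(w')/\lambda')\le c$, where $\lambda'=(1+\kappa_d)\lambda$.

Let $\bar w$ minimize $\Phi(A(\cdot)/\lambda')$ on $F(w)$. Sublevel sets are compact because every $A_k$ is nonzero, and the minimum is at most $c$. If $\bar w$ has smaller support than $w$, take $w'=\bar w$.

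Otherwise, put $X=A(\bar w)/\lambda'$, $R=(I-X)^{-1}$ and $\beta=R^2\bullet X>0$. Optimality gives $R^2\bullet A(\Delta)=0$ for every direction $\Delta$ parallel to $F(w)$. Convexity therefore yields

$$
c\ge\Phi(A(w)/\lambda)\ge\Phi(X)+\kappa_d\beta. \tag{2}
$$

For $k$ in the support, let $C_k=\bar w_kR^{1/2}A_kR^{1/2}/\lambda'$ and $t_k=\operatorname{tr}C_k>0$. Then $\sum_kC_k=RX$ and $\sum_kt_k=\Phi(X)\le c$. Parametrize the directions of $F(w)$ as

$$
\Delta_k=\bar w_k\,g_k^\top\theta,\quad\theta\in\mathbb R^d,\qquad\text{with}\quad\sum_kt_kg_kg_k^\top=I_d .
$$

Write $B(\theta)=\sum_k(g_k^\top\theta)C_k$. The $d$ vectors $(\sqrt{t_k}\,g_{ki})_k$ are orthonormal, so Bessel's inequality gives

$$
\sum_{i=1}^dB(e_i)^2\preceq\sum_kC_k^2/t_k\preceq RX .
$$

Draw $k$ with probability $t_k\|g_k\|^4/Q$. By Cauchy–Schwarz, the normalizing constant satisfies $Q\ge d^2/c$. Put $\theta=g_k/\|g_k\|^2$ and $B=B(\theta)$. Then

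$$
\mathbb EB^2=Q^{-1}\sum_iB(e_i)^2\preceq(c/d^2)RX .
$$

It follows that $\mathbb E\|B\|\le c/d$ and $\mathbb E[R\bullet B^2]\le c\beta/d^2=\kappa_d\beta(1-c/d)$. Hence some $k$ satisfies

$$
R\bullet B^2\le\kappa_d\beta(1-\|B\|),
$$

which forces $\|B\|<1$.

For the corresponding direction, $\hat w=\bar w-\Delta$ has $\hat w_k=0$, and $I-A(\hat w)/\lambda'=R^{-1/2}(I+B)R^{-1/2}$. Optimality of $\bar w$ gives $R\bullet B=0$. By (2),

$$
\Phi(A(\hat w)/\lambda')=\Phi(X)+R\bullet\left[B^2(I+B)^{-1}\right]\le\Phi(X)+\kappa_d\beta\le c .
$$

Move from $\bar w$ toward $\hat w$ until a positive coordinate first vanishes. By convexity, the point reached proves the claim.

Start with $w=p$ and $\lambda=\alpha+T/c$, for which $\Phi(A(p)/\lambda)\le c$. Apply the claim until $d(w)<J$. At that point $\|w\|_0\le n+J$, and $\Phi\le c$ implies $\|A(w)\|\le\lambda c/(1+c)$.

Each factor $1+\kappa_d$ is used at most once, and

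$$
1+\kappa_J\le\frac{1+c}{c},\qquad 1+\kappa_d\le\frac{1-c/d}{1-c/(d-1)}\quad(d>J).
$$

The product telescopes, so

$$
\|A(w)\|\le\frac{\alpha+T/c}{1-c/J}=\left(\sqrt{\alpha+T/J}+\sqrt{T/J}\right)^2.\qquad\square
$$

With few equations, the constant can be improved.

**Proposition 2.** *For every $\varepsilon>0$, there is $\eta>0$, depending only on $\varepsilon$, with the following property. If $J$ is an integer with $n+2\le\eta J$, then there is $w\ge0$ with*

$$
Gw=Gp,\qquad\|w\|_0\le(1+\varepsilon)J,\qquad\|A(w)\|^{1/2}\le(1+\varepsilon)\left(\sqrt\alpha+\sqrt{T/J}\right).
$$

*Proof.* The proof is given in Appendix A.1. □

### 3.2. Interval Quality

**Theorem 1.** *Under Assumption 1, if $n<r<m$, then*

$$
W\le\sqrt{P+\frac m{r-n}}+\sqrt{\frac m{r-n}} . \tag{3}
$$

*Furthermore, $W\le(1+o(1))(\sqrt P+\sqrt{m/r})$ as $(n+1)/r\to0$, uniformly in $m$ and $P$.*

*Proof.* We may assume $UB>0$. Fix $0<t<UB$. By Lemma 1, some list in $\mathcal D_P$ has payoff $\psi\ge t$ on $\mathcal X$.

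For $w\in\mathbb R^K$, let $\psi_w$ be the payoff with $w$ in place of $p$, and let $\pi(w)=\sum_kw_k$. Extend $\psi$ to a basis of the affine functions on $\mathbb R^n$. Let $v(w)$ be the coordinate of $\psi_w$ along $\psi$. As the rows of $G$, take the other $n$ coordinates and the functional $2v-\pi$.

Put $A_k=\xi_k\xi_k^\top+\delta I$ with $\delta>0$. By (1), we may take $\alpha=P+\delta$ and $T=m(1+\delta)$. Apply Proposition 1 with $J=r-n$, or Proposition 2 with $J=\lfloor r/(1+\varepsilon)\rfloor$. Let $\omega$ be the resulting bound on $\|A(w)\|^{1/2}$. In both cases, $\omega\ge2$ and $\|w\|_0\le r$.

The equations $Gw=Gp$ say that $\psi_w=v\psi$ and $v=(1+\pi)/2$. In particular, $w\ne0$ and $\pi>0$.

Form the list with probabilities $w_k/\pi$ and points $s\xi_k$, where $s=\min\{1,\sqrt\pi/\omega\}$. These points lie in $\mathcal S$, and those with positive probability span a subspace $V$ of dimension at most $r$. The second moment is at most $I$, which implies the mean constraint because $\gamma\ge1$. So the list belongs to $\mathcal D_V$.

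Since $y_k^0\ge0$, its payoff on $\mathcal X$ is at least

$$
\frac{s}{\pi}\psi_w=\min\left\{\frac{1+\pi}{2\pi},\ \frac{1+\pi}{2\sqrt\pi\,\omega}\right\}\psi\ \ge\ \frac t\omega .
$$

Thus $LB^*\ge t/\omega$. Let $\delta\to0$ and $t\to UB$. □

For example, if $r=n+m/P<m$, then $W\le(1+\sqrt2)\sqrt P$. The whole interval then has the same order of guarantee as splitting alone.

**Remark 1.** If $0<\gamma<1$, shrinking the final points by a further factor $\sqrt\gamma$ restores the mean constraint. All upper bounds on $W$ and $W_0$ in this paper then hold after multiplication by $\gamma^{-1/2}$.

**Remark 2.** Without the sign condition, let $r\ge n+2$ and let $G$ preserve both the payoff and the total probability. Let $\omega$ exceed the right side of (3) with $r-n-1$ in place of $r-n$. Proposition 1 then shows that $UB$ is at most the optimized lower bound computed with $\gamma_1$ and $\gamma_2$ multiplied by $\omega^2$.

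### 3.3. Tightness

We now construct instances in which each piece of the loss can be exploited only along one ray. A subspace can then do no more than select $r$ rays.

**Lemma 2.** *Let $u_1,\dots,u_N\in\mathbb R^m$ be unit vectors orthogonal to a unit vector $e$. Let $t\in\mathbb R_+^N$ be nonzero, and suppose that every diagonal block of $\sum_kt_ku_ku_k^\top$ is at most the identity. Put $T=\sum_kt_k$ and*

$$
T_J=\max\Big\{\sum_ks_k:\ s\ge0,\ \|s\|_0\le J,\ \sum_ks_ku_ku_k^\top\preceq I\Big\}.
$$

*Then $W=\infty$ if $r\le n$, and $W\ge\sqrt{T/T_{r-n}}$ if $r>n$.*

*Proof.* Replace each $u_k$ by the pair $\pm u_k$, each with weight $t_k/2$. This changes neither $T$ nor $T_J$. Call these vectors group $0$. Append $n$ unit vectors orthogonal to $e$, forming singleton groups $1,\dots,n$. Let $i(k)$ denote the group of $k$.

For small $\delta>0$, choose unit vectors $v_k\perp e$ with $\|v_k-u_k\|\le\delta$ such that any $m$ or fewer are affinely independent. A generic choice works because $m\ge3$. Define

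$$
a_k=\sqrt{1-\delta^2}\,v_k+\delta e,\qquad h_k=e/\delta-v_k/\sqrt{1-\delta^2}.
$$

Any $m$ or fewer of the $a_k$ are linearly independent. Let $\mathcal C$ be the cone that they generate. Since $h_k^\top a_l=1-v_k^\top v_l$, the functional $h_k$ is nonnegative on $\mathcal C$ and vanishes there only on the ray through $a_k$.

Let $\mathcal X$ be the $n$-dimensional simplex of probability vectors $(x_0,\dots,x_n)$. Put $\beta_k=1$ in group $0$ and $\beta_k=\sqrt T/\delta$ otherwise. For $L\ge1$, consider

$$
\mathcal S=\mathcal C+L^{-2}[-1,1]^m,\qquad f(x,\xi)=\max_k\left(\beta_kx_{i(k)}a_k-Lh_k\right)^\top\xi .
$$

First we bound $UB$. Fix $\sigma\in(0,1)$. In group $0$, use probability $(1-n\delta)t_k/T$ and point $\sigma\sqrt T a_k$. In every other group, use probability $\delta$ and point $a_k$. As $\delta\to0$, the mean tends to zero and the second moment tends to $\sigma^2\sum_kt_ku_ku_k^\top$. For small $\delta$, the list is therefore in $\mathcal D_P$, and for every $L$,

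$$
UB\ge(1-n\delta)\sigma\sqrt T. \tag{4}
$$

Next fix such a $\delta$ and let $L\to\infty$. By Lemma 1, there are lists in $\mathcal D$, supported on subspaces of dimension at most $r$, whose payoffs are at least $LB^*-1/L\ge-1/L$. Put $z_k=\sqrt{p_k}\,\xi_k$, so that $\sum_kz_kz_k^\top\preceq I$. The payoff is

$$
\sum_k\sqrt{p_k}\left(\beta_kx_{i(k)}a_k-Lh_k\right)^\top z_k .
$$

Pass to a subsequence along which $LB^*$ tends to its limit superior and $(p,z)$ converges. The limiting $z_k$ lie in $\mathcal C$ and span at most $r$ dimensions.

We have $h_k^\top z_k\ge-O(L^{-2})$, and the payoffs are bounded below. Hence $\sqrt{p_k}\,h_k^\top z_k\to0$. In the limit, whenever $p_k>0$, we have $z_k=\sqrt{s_k}\,a_k$ for some $s_k\ge0$. Set $s_k=0$ otherwise. Linear independence and $r<m$ give $\|s\|_0\le r$, and

$$
\limsup_{L\to\infty}LB^*\le\min_{0\le i\le n}\ \sum_{k:\,i(k)=i}\beta_k\sqrt{p_ks_k}. \tag{5}
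$$

The right side is zero unless the support of $s$ meets all $n+1$ groups. Together with (4), this gives $W=\infty$ for $r\le n$.

If the support does meet all groups, then at most $r-n$ of its indices lie in group $0$. By Cauchy–Schwarz, (5) is at most the square root of $T_{r-n}$ computed for the vectors $a_k$ of group $0$. Since all feasible $s_k$ are at most $1$, this quantity is upper semicontinuous in the vectors. Letting $\delta\to0$ and then $\sigma\to1$ completes the proof. □

To obtain the sum in Theorem 1, we need vectors for which no choice of support and weights improves on the Marchenko–Pastur edge.

**Lemma 3.** *Let $b\to\infty$ and $J/b\to\theta\in(0,\infty)$. Fix an integer $C>\theta$, and let $\Gamma$ be a $b\times Cb$ matrix of independent standard normal entries. For every $\varepsilon>0$, with probability tending to one,*

$$
\|\Gamma\operatorname{diag}(\sigma)\|\ge(1-\varepsilon)\left(1+\sqrt{b/J}\right)\|\sigma\|\quad\text{for all }\sigma\text{ with }\|\sigma\|_0\le J .
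$$

*Moreover, with probability tending to one, all columns have norm $(1+o(1))\sqrt b$, and $\|\Gamma\|\le(1+o(1))(\sqrt C+1)\sqrt b$.*

*Proof.* The proof is given in Appendix A.2. □

**Theorem 2.** *Under Assumption 1, for $r<m$:*

*(i) If $r\le n$, then $W=\infty$.*

*(ii) If $r>n$, then $W\ge\max\{\sqrt P,\sqrt{(m-1)/(r-n)}\}$.*

*(iii) As $r-n\to\infty$, we have $W\ge(1-o(1))(\sqrt P+\sqrt{m/(r-n)})$, uniformly in the other parameters.*

*Proof.* Let $b=\min\{m/P,m-1\}$ and $J=r-n$. Embed $\mathbb R^b\subseteq\mathbb R^{m/P}$ isometrically in $\mathbb R^m$ by $u\mapsto(u,\dots,u)/\sqrt P$. The image lies in a hyperplane. For vectors in $\mathbb R^b$, the block condition of Lemma 2 reads $\sum_kt_ku_ku_k^\top\preceq PI_b$.

An orthonormal basis with $t_k=P$ has $T=Pb\ge m-1$, and $T_J=\min\{J,b\}$ for $J\ge1$. This proves (i) and (ii).

For (iii), it suffices to consider sequences with $J/b\to\theta\in[0,\infty]$. If $\theta$ is $0$ or $\infty$, one summand dominates and (ii) applies.

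Otherwise, take a matrix $\Gamma$ with the properties in Lemma 3, and denote its columns by $g_k$. Put $u_k=g_k/\|g_k\|$ and $t_k=P\|g_k\|^2/\|\Gamma\|^2$. The block condition holds. Substituting $s_k=\sigma_k^2\|g_k\|^2$ in the definition of $T_J$, we obtain

$$
T\ge\frac{(1-o(1))Pb}{(1+C^{-1/2})^2},\qquad T_J\le\frac{(1+o(1))\,b}{(1-\varepsilon)^2(1+\sqrt{b/J})^2}.
$$

Apply Lemma 2, and then let $\varepsilon\to0$ and $C\to\infty$. □

Since $m\ge3$, part (ii) shows that (3) is within a factor $\sqrt{5/2}+\sqrt{3/2}<3$ of $W$. Combining the two asymptotic statements gives our main result.

**Corollary 1.** *Under Assumption 1, as $(n+1)/r\to0$, uniformly in $m>r$ and $P$,*

$$
W=(1+o(1))\left(\sqrt P+\sqrt{m/r}\right).
$$

Let $e_{\mathrm U}$ and $e_{\mathrm L}$ be the suprema of $UB/Z-1$ and $Z/LB^*-1$. Cheramin et al. (2022) showed that $e_{\mathrm U}=\sqrt P-1$. The case $P=1$ of Corollary 1 gives $e_{\mathrm L}=(1+o(1))\sqrt{m/r}$. In this regime, therefore,

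$$
W=(1+o(1))(1+e_{\mathrm U}+e_{\mathrm L}).
$$

## 4. Unrestricted Support

When $\mathcal S=\mathbb R^m$, scenarios can be moved by linear maps as well as reweighted. Let $\nu$ be the largest integer with $\nu(\nu+1)/2\le n+1$.

### 4.1. Interval Quality

**Proposition 3.** *Under Assumption 1, if $\nu\le r<m$, then*

$$
W_0\le\max\left\{\sqrt P,\ \frac m{r-\nu+1}\right\} \tag{6}
$$

*and*

$$
W_0\le\max\left\{\sqrt{P+\frac mr}+\sqrt{\frac mr},\ \frac{\sqrt{m(n+r+2)}}{r-\nu+1}\right\}. \tag{7}
$$

*Proof.* Consider any list, with payoff $\psi$ and second moment $M$. Let $H=M^{1/2}$ and $\zeta_k=H^+\xi_k$, where $H^+$ is the pseudoinverse. Then $\sum_kp_k\zeta_k\zeta_k^\top\preceq I$, and $\xi_k=H\zeta_k$ whenever $p_k>0$. Choose

$$
\omega>\max\{\|H\|,\ \operatorname{tr}H/(r-\nu+1)\}.
$$

Consider the matrices $0\preceq Y\preceq I$ such that, identically in $x$,

$$
\sum_kp_ky_k(x)^\top Y\zeta_k=\omega^{-1}\sum_kp_ky_k(x)^\top\xi_k .
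$$

This imposes $n+1$ linear equations. The resulting compact convex set contains $H/\omega$, so it has an extreme point $Y$ with $\operatorname{tr}Y<r-\nu+1$.

At most $r-\nu$ eigenvalues of $Y$ equal $1$. At most $\nu$ lie in $(0,1)$. Otherwise, a dimension count gives a nonzero symmetric perturbation on the span of their eigenvectors that preserves all equations, contradicting extremality. Hence $\operatorname{rank}Y\le r$.

The list $(p_k,Y\zeta_k)$ has second moment at most $Y^2\preceq I$ and payoff at least $\psi/\omega$. Thus $LB^*\ge\min_{\mathcal X}\psi/\omega$.

Now take a nearly worst-case list in $\mathcal D_P$. By (1) and the inequality $\operatorname{tr}H\le\sqrt{\operatorname{rank}M\cdot\operatorname{tr}M}$, we get (6).

For (7), first apply Proposition 1 with $J=r$ and $A_k=\xi_k\xi_k^\top+\delta I$. Use $n+3$ equations to preserve the payoff, the total probability and $\operatorname{tr}M$. At most $n+r+2$ scenarios remain, which bounds the new rank. Apply the argument above and let $\delta\to0$. □

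### 4.2. Tightness

**Theorem 3.** *Under Assumption 1, for $\mathcal S=\mathbb R^m$ and $r<m$:*

*(i) $W_0$ is finite if and only if $r\ge\nu$.*

*(ii) If $r\ge2\nu$, then $W_0$ lies within absolute constant factors of*

$$
\sqrt P+\sqrt{\frac mr}+\frac{\sqrt{m\min\{n,m\}}}{r}.
$$

*(iii) If $n\ge m-1$ and $r\ge\nu$, then*

$$
\max\left\{\sqrt P,\frac mr\right\}\le W_0\le\max\left\{\sqrt P,\frac m{r-\nu+1}\right\}.
$$

*Proof.* All upper bounds follow from Proposition 3. For (ii), use $r-\nu+1\ge r/2$, with (6) if $n\ge m$ and (7) otherwise. Four instances give the lower bounds.

First, suppose $r<\nu$. Let $\mathcal X$ consist of the PSD matrices $X$ of order $r+1$ and trace one. Its dimension is $\binom{r+2}2-1\le n$. Let $f=\|X\xi'\|_\infty$, where $\xi'$ holds the first $r+1$ coordinates of $\xi$. Then $Z>0$. For every $V$ of dimension at most $r$, some unit vector $v$ is orthogonal to all $\xi'$ with $\xi\in V$. Taking $X=vv^\top$ gives $LB(V)=0$, so $W_0=\infty$.

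Second, let $f=|\mathbf 1^\top\xi|/\sqrt m$, as in the tight example of Cheramin et al. (2022). Then $Z\le1$, whereas the equally likely points $\pm\sqrt{P/m}\,\mathbf 1$ give $UB\ge\sqrt P$.

Third, let $f=\|\xi\|_\infty$. The uniform distribution on the points $\pm\sqrt m\,e_j$ gives $Z\ge\sqrt m$. On $\mathcal D_V$ we have $\mathbb E\|\xi\|^2\le r$, so $LB^*\le\sqrt r$.

Finally, let $g=\min\{n+1,m\}$ and $a=\lfloor m/g\rfloor$. Choose $g$ disjoint groups $I_1,\dots,I_g$ of $a$ coordinates each. For $x$ in the probability simplex of $\mathbb R^g$, let

$$
f(x,\xi)=\max_{i\in[g]}\ \max_{j\in I_i}\ x_i|\xi_j| .
$$

The uniform distribution on the points $\pm\sqrt{ag}\,e_j$, over the selected coordinates, gives $Z\ge\sqrt{a/g}$.

Take a list in $\mathcal D_V$, with pieces indexed by $(j,\pm)$, and put $q_j=p_{j+}+p_{j-}$. Let $O$ be the $m\times m$ matrix with columns

$$
(p_{j+}\xi_{j+}-p_{j-}\xi_{j-})/\sqrt{q_j},
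$$

using a zero column if $q_j=0$ or $j$ is not selected. By Cauchy–Schwarz, $OO^\top\preceq I$. Since $\operatorname{rank}O\le r$, its nuclear norm is at most $r$, and so $\sum_j|O_{jj}|\le r$.

The coefficient of $x_i$ in the payoff is

$$
\sum_{j\in I_i}\sqrt{q_j}\,O_{jj}\le\Big(\sum_{j\in I_i}q_j\Big)^{1/2}\sum_{j\in I_i}|O_{jj}| .
$$

By the arithmetic–geometric mean inequality, the smallest coefficient is at most $rg^{-3/2}$. Lemma 1 now gives

$$
W_0\ge g\sqrt a/r\ge\sqrt{mg/2}\,/r .
$$

If $n\ge m-1$, then $g=m$ and $a=1$, so $W_0\ge m/r$. □

Since $\nu\le\sqrt{2n+2}$, the two sides of (iii) are asymptotically equal when $r/\sqrt n\to\infty$. If $\sqrt P\ge m/(r-\nu+1)$, they coincide, and the whole interval has exactly the guarantee $\sqrt P$ of splitting alone.

## 5. Conclusions

We studied the worst-case ratio between the vector splitting upper bound and the optimized subspace lower bound under Assumption 1. For polyhedral supports and $n+1=o(r)$, the two relative gaps add asymptotically. For unrestricted support, $n\ge m-1$ and $r\gg\sqrt n$, only the larger gap matters. A finite guarantee requires $n+1$ dimensions in the first setting and about $\sqrt{2n}$ in the second. In both, the subspace is built from a nearly worst-case distribution of the splitting problem.

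These are worst-case results over losses with arbitrarily many pieces, and particular instances can have much narrower intervals. We have not determined the exact constant for polyhedral supports when $n$ is comparable to $r$. There, our bounds differ asymptotically by a factor of at most two as $r-n\to\infty$. The exact constants for unrestricted support with $n<m-1$ also remain open in general.

## References

Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 34(4):1464–1499.

Barvinok, A. I. (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13:189–202.

Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6):1704–1721.

Cheng, J., Chen, R. L.-Y., Najm, H. N., Pinar, A., Safta, C., and Watson, J.-P. (2018). Distributionally robust optimization with principal component analysis. *SIAM J. Optim.*, 28(2):1817–1841.

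Cheramin, M., Cheng, J., Jiang, R., and Pan, K. (2022). Computationally efficient approximations for distributionally robust optimization under moment and Wasserstein ambiguity. *INFORMS J. Comput.*, 34(3):1768–1794.

de Carli Silva, M. K., Harvey, N. J. A., and Sato, C. M. (2015). Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 12(1):1–17.

Delage, E. and Ye, Y. (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.*, 58(3):595–612.

Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.

Friedland, O. (2026). Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

He, L. and Mak, H.-Y. (2023). Prescriptive PCA: Dimensionality reduction for two-stage stochastic optimization. arXiv:2306.02223.

Jiang, S., Cheng, J., Pan, K., and Shen, Z.-J. M. (2023). Optimized dimensionality reduction for moment-based distributionally robust optimization. arXiv:2305.03996.

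Lau, L. C., Wang, R., and Zhou, H. (2024). Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

Lee, Y. T. and Sun, H. (2018). Constructing linear-sized spectral sparsification in almost-linear time. *SIAM J. Comput.*, 47(6):2315–2336.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.*, 1(4):457–483.

Marcus, A. W., Spielman, D. A., and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182(1):327–350.

Neumayer, S., Schäfer, M., and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23(2):339–358.

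Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190:83–91.

Szarek, S. J. (1991). Computing summing norms and type constants on few vectors. *Studia Math.*, 98:147–156.

Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. (2019). Multi-criteria dimensionality reduction with applications to fairness. arXiv:1902.11281.

Tomczak-Jaegermann, N. (1979). Computing 2-summing norm with few vectors. *Ark. Mat.*, 17:273–277.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhu, L., Wu, D., and Xie, Y. (2026). Distributionally robust risk evaluation with low-rank perturbations. arXiv:2611.17447.

## Appendix A: Supplement to Section 3

### A.1. Proof of Proposition 2

We use the upper barrier of Batson et al. (2012), with a weighted potential as in Spielman and Srivastava (2012). Sampling according to barrier costs follows Lee and Sun (2018); see also Ercan (2026) for unbiased sparsifiers. Alongside the sample, we maintain a small correction that restores the equations.

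Fix $\delta\in(0,1/2)$, and put $\tau=\delta^{12}/64$ and $\eta=\delta\tau$.

*Step 1: preliminary reduction.* Apply Proposition 1 with $\lceil J/\delta^2\rceil$ in place of $J$, preserving the trace by one more equation. Delete zero weights, and absorb the others into the matrices $A_k$ and the columns of $G$. If no weight remains, we are done. Otherwise, we may assume that $p=\mathbf 1$ and $K\le2J/\delta^2$, and that $M=A(\mathbf 1)\ne0$ satisfies

$$
\operatorname{tr}M\le T,\qquad\|M\|\le\alpha',\qquad\text{where }\sqrt{\alpha'}=\sqrt\alpha+2\delta\sqrt{T/J}.
$$

*Step 2: the barrier.* Put

$$
\Omega=\sqrt{\alpha'}+\sqrt{T/J},\qquad\varphi=\sqrt{TJ}/\Omega,\qquad h=\sqrt{\alpha'}\,\Omega/J .
$$

Then $\alpha'/h+\varphi=J$ and $T/\varphi+Jh=\Omega^2$.

Call a pair $(X,u)$ *good* if $X\prec uI$ and $M\bullet(uI-X)^{-1}\le\varphi$. The pair $(0,T/\varphi)$ is good. For a good pair, put $R=((u+h)I-X)^{-1}$ and define the linear functional

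$$
U(Y)=\frac{M\bullet RYR}{h\,M\bullet R^2}+R\bullet Y .
$$

It is nonnegative on PSD matrices, and $U(M)\le\alpha'/h+\varphi=J$.

If $Y\succeq0$ and $U(Y)<1$, then $(X+Y,u+h)$ is good. Indeed, $R\bullet Y<1$ gives $Y\prec R^{-1}$ and

$$
(R^{-1}-Y)^{-1}\preceq R+\frac{RYR}{1-R\bullet Y}.
$$

The new potential is thus at most $M\bullet(R+hR^2)$, and $R+hR^2\preceq(uI-X)^{-1}$.

*Step 3: sampling with correction.* Start from $z=\zeta=0$ in $\mathbb R^K$ and perform $J$ rounds. After round $i$, we maintain

$$
G(z-\zeta)=\frac iJ\,G\mathbf 1,\qquad\left(\frac{A(z)}{1+2\delta},\ \frac T\varphi+ih\right)\text{ is good}. \tag{8}
$$

At the start of a round, let $F=\{k:|\zeta_k|<\delta^2/2\}$. Set the columns of $G$ outside $F$ to zero, and let $\Pi$ be the orthogonal projector onto the row space of the resulting matrix. Let $E=\{k\in F:\Pi_{kk}\le\tau\}$.

If $E$ is empty, put $v=0$. Otherwise, draw $k\in E$ with probability $q_k$ proportional to $U(A_k)+\delta J/K$, and put $v=e_k/q_k-\mathbf 1_E$. Update

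$$
z\leftarrow z+(\mathbf 1+v)/J,\qquad\zeta\leftarrow\zeta+\Pi v/J .
$$

Both $v$ and $\Pi v$ are supported in $F$, so $G\Pi v=Gv$. Also, $\mathbf 1+v\ge0$ and

$$
U(A(\mathbf 1+v))\le U(M)+\delta J\le(1+\delta)J .
$$

By Step 2, the update preserves (8).

We have $q_k\ge\delta/(2K)$, so $\|\Pi e_k\|/(Jq_k)\le4\sqrt\tau/\delta^3=\delta^3/2$. The increment of $\zeta$ is $\Pi e_k/(Jq_k)$ minus its conditional mean. Thus $\zeta$ is a martingale whose increments have norm at most $\delta^3$. Some outcome therefore ends with $\|\zeta\|^2\le J\delta^6$, and we fix such an outcome.

A coordinate of $\zeta$ never changes after leaving $F$. Hence $F$ only shrinks, and $\|\zeta\|_\infty\le\delta^2/2+\delta^3\le\delta^2$. For $k\in F$,

$$
\Pi_{kk}=\max\Big\{g_k^2:\ g\text{ in the row space of }G,\ \sum_{l\in F}g_l^2\le1\Big\},
$$

which cannot decrease as $F$ shrinks. So $E$ also only shrinks.

At the end, $|F^c|\le4\|\zeta\|^2/\delta^4\le2\delta J$ and $|F\setminus E|\le(n+1)/\tau\le\delta J$. Every index in the support of $z$ was either drawn or lies outside the final $E$. Consequently,

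$$
\|z\|_0\le(1+3\delta)J,\qquad\|A(z)\|\le(1+2\delta)\Omega^2 .
$$

*Step 4: sparsifying the correction.* The vector $\rho=\delta^2\mathbf 1-\zeta$ satisfies $0\le\rho\le2\delta^2\mathbf 1$. Proposition 1, with $\lceil\delta J\rceil$ in place of $J$, gives $\rho'\ge0$ with $G\rho'=G\rho$, $\|\rho'\|_0\le2\delta J$, and

$$
\|A(\rho')\|\le4\left(2\delta^2\alpha'+2\delta T/J\right)\le8\delta\Omega^2 .
$$

Set $w=(z+\rho')/(1+\delta^2)$. By (8), $Gw=G\mathbf 1$. Moreover,

$$
\|w\|_0\le(1+5\delta)J,\qquad\|A(w)\|\le(1+10\delta)(1+2\delta)^2\left(\sqrt\alpha+\sqrt{T/J}\right)^2 .
$$

Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. □

### A.2. Proof of Lemma 3

We use three standard facts.

- A $Q$-Lipschitz function $H$ of a standard normal vector satisfies $\mathbb P(|H-\mathbb EH|\ge t)\le2e^{-c_0t^2/Q^2}$, with $c_0>0$ absolute (Vershynin 2018).
- A $b\times N$ standard normal matrix has expected norm at most $\sqrt b+\sqrt N$ (Vershynin 2018).
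- For a $b\times J$ standard normal matrix $\Gamma_0$ with $J/b\to\theta$, the spectral distribution of $\Gamma_0\Gamma_0^\top/b$ converges in probability to a law whose support has right endpoint $(1+\sqrt\theta)^2$ (Marchenko and Pastur 1967).

The first two facts give the assertions on the column norms and on $\|\Gamma\|$.

For the main assertion, normalize $\|\sigma\|^2=J$ and write $D=\operatorname{diag}(\sigma)$. We must show that $\|\Gamma D\|\ge(1-\varepsilon)(\sqrt J+\sqrt b)$. Put $Q=2(1+\sqrt\theta)$. If $\|\sigma\|_\infty>Q$, a single column of $\Gamma D$ already has this norm. So assume $\|\sigma\|_\infty\le Q$.

Fix such a $\sigma$ and an integer $q\ge1$. Let $H$ be the Schatten $2q$-norm of $\Gamma D$. Then

$$
\mathbb EH^{2q}=\mathbb E\operatorname{tr}\Big(\sum_k\sigma_k^2g_kg_k^\top\Big)^q .
$$

On a set of $J$ indices containing the support of $\sigma$, the right side is convex and symmetric in the variables $\sigma_k^2$. Since their sum is $J$, it is smallest when they all equal $1$. The Marchenko–Pastur law now gives, uniformly in $\sigma$,

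$$
(\mathbb EH^{2q})^{1/(2q)}\ge(\mu_q-o(1))\,b^{1/2+1/(2q)},
$$

where $\mu_q\to1+\sqrt\theta$ as $q\to\infty$.

The function $H$ is $Q$-Lipschitz in the entries of $\Gamma$. By concentration, $\mathbb EH$ differs from the left side by a bounded amount. Also, $H\le b^{1/(2q)}\|\Gamma D\|$. For each $\delta>0$, there is therefore $c_1>0$, independent of $\sigma$, such that for large $b$,

$$
\mathbb P\left(\|\Gamma D\|\le(\mu_q-\delta)\sqrt b\right)\le2\exp\left(-c_1b^{1+1/q}\right). \tag{9}
$$

The admissible vectors $\sigma$ form a subset of $[-Q,Q]^{Cb}$. This subset contains a $\delta$-net in the maximum norm with $e^{O(b)}$ points, so (9) survives a union bound over the net. Moving $\sigma$ to a nearest net point changes $\|\Gamma D\|$ by at most $\delta\|\Gamma\|=O(\delta\sqrt b)$. Choosing $q$ large and $\delta$ small proves the lemma. □
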